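# Learning Bounds for Sequentially Chosen Source Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard bounds for multiple-source domain adaptation treat the sources as fixed before any data is drawn. In practice, a new source is often assembled after earlier data has been seen. We ask whether such sources can still be pooled when each is close to the target in $\mathcal H\Delta\mathcal H$-distance. With noise-free labels, vanishing distance and no target data, there is a phase transition in the number $k$ of instances per source, located exactly at the VC dimension $d\ge2$. If $k<d$, there is a class on which no learner beats a coin flip, whatever the number $N$ of sources. If $k\ge d$, empirical risk minimization succeeds on every countable class. The worst-case error for large $N$ is then of order $(d/k)N^{-1/d}$, against $d/(Nk)$ for fixed sources, both up to logarithmic factors. Linear classifiers escape this loss. For them, the multiple-source bound of Blitzer et al. holds for arbitrary sequentially chosen sources, with the distance term doubled and the complexity term changed by an absolute constant.

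## 1 Introduction

Training sets are often built in stages. A corpus is extended after its first release has been inspected, or a model trained on the data collected so far generates the next batch. Each stage is a new source domain, and its distribution depends on the particular instances drawn before it.

Blitzer, Crammer, Kulesza, Pereira and Wortman [1] bound the target risk of a classifier trained on many sources, down to the case in which every instance has a source of its own. If the sources are close to the target in $\mathcal H\Delta\mathcal H$-distance and are labeled compatibly with it, their bound says that the instances can be pooled. The proof assumes that the sources are fixed in advance. Does the conclusion survive if every source passes the same test of closeness but is chosen in view of the earlier data?

Our main result answers this for noise-free labels and very close sources. The answer depends on the size of each source. For some classes of VC dimension $d$, any number of sources with $d-1$ instances each can be worthless to every learner. With $d$ instances each, empirical risk minimization works for every countable class, but the worst-case error decays only as $N^{-1/d}$. Our upper and lower bounds match up to an absolute constant and the $d$-th root of a logarithm. Enough unlabeled target data restores the usual rate.

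Finally, we show that linear classifiers need neither large sources nor target data. The bound of [1] holds for them with noisy labels and any fixed source weights, at the cost of constants that do not depend on the dimension. This is special to the full linear class: it fails for the subclass with positive coefficients.

## 2 A Model of Sequentially Chosen Sources

We use the notation of [1]. A *domain* is a distribution $\mathcal D$ on $\mathcal X$ with a labeling function $f:\mathcal X\to[0,1]$. A hypothesis $h:\mathcal X\to\{0,1\}$ has risk $\mathrm E_{\mathcal D}|h-f|$. We write $\epsilon_T$ for risk on the target $\langle\mathcal D_T,f_T\rangle$ and $\epsilon_j$ for risk on source $j$. For a class $\mathcal H$,
$$d_{\mathcal H\Delta\mathcal H}(\mathcal D,\mathcal D')=2\sup_{h,h'\in\mathcal H}\bigl|\mathcal D(h\ne h')-\mathcal D'(h\ne h')\bigr|.$$

The target, the sample sizes $m_1,\dots,m_N$ with sum $m$, and the convex weights $\alpha_1,\dots,\alpha_N$ are fixed first. For $j=1,\dots,N$, a measurable rule then chooses $\langle\mathcal D_j,f_j\rangle$ as a function of the earlier samples $S_1,\dots,S_{j-1}$. The sample $S_j$ consists of $m_j$ independent labeled instances from this domain. The rule may depend on the target and is unknown to the learner. We call such sources *sequential*.

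Let $\hat\epsilon_j$ be the empirical risk on $S_j$, and put
$$\hat\epsilon_\alpha=\sum_j\alpha_j\hat\epsilon_j,\qquad \epsilon_\alpha=\sum_j\alpha_j\epsilon_j,\qquad \mathcal D_\alpha=\sum_j\alpha_j\mathcal D_j,\qquad \sigma^2=\sum_j\frac{\alpha_j^2}{m_j}\ge\frac1m .$$
Let $\gamma_\alpha=\inf_{h\in\mathcal H}\{\epsilon_T(h)+\epsilon_\alpha(h)\}$. The quantities $\epsilon_\alpha$, $\mathcal D_\alpha$ and $\gamma_\alpha$ are now random. The triangle inequality still gives, on every outcome and for every $h\in\mathcal H$,
$$|\epsilon_\alpha(h)-\epsilon_T(h)|\le\gamma_\alpha+\tfrac12d_{\mathcal H\Delta\mathcal H}(\mathcal D_\alpha,\mathcal D_T).\tag{1}$$

Throughout, $C$ is a sufficiently large absolute constant, and $h_T^*$ is any fixed member of $\mathcal H$, such as a target risk minimizer. For *fixed* sources and VC dimension $d$, Theorem 3 of [1] says that with probability at least $1-\delta$, a minimizer $\hat h$ of $\hat\epsilon_\alpha$ satisfies
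$$\epsilon_T(\hat h)\le\epsilon_T(h_T^*)+2\gamma_\alpha+d_{\mathcal H\Delta\mathcal H}(\mathcal D_\alpha,\mathcal D_T)+C\sigma\sqrt{d\ln(2m)+\ln(1/\delta)}.\tag{2}$$

We call sequential sources *$\rho$-close* if one fixed $h^*\in\mathcal H$ labels the target and all sources, and $d_{\mathcal H\Delta\mathcal H}(\mathcal D_j,\mathcal D_T)\le\rho$ for every $j$ and every history. A hypothesis is *consistent* if it makes no training errors. For fixed $\rho$-close sources, the usual double-sample argument bounds the target risk of every consistent hypothesis by $\rho/2+C(d\ln(2m)+\ln(1/\delta))/m$.

## 3 A Learning Bound for Sources with at Least $d$ Instances

Hoeffding's inequality extends to martingales, so sequential sources cause no difficulty for a single hypothesis. The difficulty comes from clusters of hypotheses that nearly coincide on the target. Each sample may refute almost all of a bad cluster, and the next source may then be chosen to protect some of the survivors. The following lemma shows that $d$ independent instances have a chance of refuting the whole cluster at once.

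**Lemma 1.** *Let $\mathcal H$ be countable, of VC dimension at most $d$, and let $h^*\in\mathcal H$. Put $\kappa=1/((d+1)2^{d+1})$. Suppose that $\mathcal D(h=h^*)\le\kappa$ for all $h$ in a set $\mathcal G\subseteq\mathcal H$. Then with probability at least $1/(2d+2)$, no member of $\mathcal G$ agrees with $h^*$ on all of $d$ independent draws from $\mathcal D$.*

It remains to wait for a source that places $d$ instances in the error region of the cluster.

**Theorem 1.** *Let $\mathcal H$ be countable, of VC dimension at most $d$, where $d\ge1$. Suppose that $N$ sequential $\rho$-close sources supply $k\ge d$ instances each. Let $L=Cd^3\ln(2Nk/\delta)$ and assume $N\ge L$. With probability at least $1-\delta$, every consistent $h\in\mathcal H$ satisfies*
$$\epsilon_T(h)\le(d+1)2^{d+2}\rho+\frac{2d}{k}\Bigl(\frac LN\Bigr)^{1/d}.$$
*There is also an absolute integer $C_0$ such that, if $k\ge s:=C_0d$, the same statement holds with the bound $4\rho+(2s/k)(L/N)^{1/s}$.*

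The proofs are in Appendix B. The first bound has the optimal exponent, as we show next. The second gives up a constant factor in the exponent to make the coefficient of $\rho$ independent of $d$.

## 4 A Lower Bound and a Phase Transition

The next theorem applies to all learners, including randomized ones and those whose output lies outside $\mathcal H$.

**Theorem 2.** *For every $d\ge2$ there is a countable class of VC dimension at most $d$ with the following property. Let $N,k\ge1$, $m'\ge0$ and $\rho>0$. Consider any learner that receives $k$ instances from each of $N$ sources, together with $m'$ independent labeled target instances. There are a target and sequential $\rho$-close sources for which its output $\hat h$ satisfies*
$$\mathrm E\,\epsilon_T(\hat h)\ge\min\Bigl\{\frac{d}{4ek}N^{-1/d},\ \frac1{16(m'+1)}\Bigr\}.$$
*If $k<d$ and $m'=0$, the right side can be replaced by $1/2$.*

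The proof is in Appendix C. Hypotheses are multivariate polynomials, and each source reveals restrictions of the true polynomial in one variable. Fewer than $d$ restrictions leave an ambiguity, which the next source preserves.

In particular, (2) fails for sequential sources, and no factor on the distance term can repair it, even one that depends on $d$, $N$ and $k$.

To compare the two theorems, take the minimax expected target risk without target data, and maximize it over countable classes of VC dimension at most $d$. Let $\mathcal E_d(N,k)$ be the limit of this quantity as $\rho\downarrow0$.

**Corollary 1.** *Let $d\ge2$. If $k<d$, then $\mathcal E_d(N,k)=1/2$ for every $N$. If $k\ge d$ and $N\ge Cd^3\ln(2Nk)$, then*
$$\frac{d}{16k}\,N^{-1/d}\ \le\ \mathcal E_d(N,k)\ \le\ \frac{Cd}{k}\Bigl(\frac{\ln(2Nk)}{N}\Bigr)^{1/d}.$$

The lower bounds follow from Theorem 2. The upper bounds come from guessing at random and from Theorem 1 with $\delta=1/(Nk)$, since $(Cd^3)^{1/d}$ is bounded.

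In [1], unlabeled target data serves to estimate the distance. Here it has another use. Given $m'\ge1$ unlabeled target instances, independent of the sources, let $\mathcal H'$ contain one hypothesis for each labeling that $\mathcal H$ induces on them. The covering method of [3, 4] gives the following.

**Proposition 1.** *Let $\mathcal H$ be countable, of VC dimension at most $d$, and let the sources be sequential and $\rho$-close. With probability at least $1-\delta$, any $\hat h\in\mathcal H'$ with the fewest training errors satisfies*
$$\epsilon_T(\hat h)\le\tfrac52\rho+C\bigl(d\ln(2m')+\ln(2/\delta)\bigr)\Bigl(\frac1m+\frac1{m'}\Bigr).$$

Thus $m$ unlabeled target instances restore the usual rate. Theorem 2 shows that a number of order $1/\varepsilon$ is needed to reach an error $\varepsilon$ well below $(d/k)N^{-1/d}$.

## 5 Learning Linear Classifiers

Now let $d\ge2$ and $\mathcal X=\mathbb R^{d-1}\times\{1\}$. Let $\mathcal H$ consist of all classifiers $h_w(x)=\mathbf 1[w\cdot x>0]$ with $w\in\mathbb R^d$. For a set $K$ of weight vectors, let $\mathrm{DIS}(K)$ be the set of instances on which they do not all agree.

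We will partition the weight vectors into few cells $K$ such that the sources give little mass to each $\mathrm{DIS}(K)$. The distance controls only the disagreement of *two* classifiers at a time. The next lemma shows that a single random pair can detect all of $\mathrm{DIS}(K)$.

**Lemma 2.** *Let $P\subset\mathcal X$ be finite and span $\mathbb R^d$, and let $0<\eta\le1/4$. Let $\mathcal W$ be a finite set of vectors $w$ with $w\cdot x\ne0$ for all $x\in P$. Then $\mathcal W$ has a partition into at most $(|P|d/\eta)^{Cd}$ cells, and each cell $K$ has a random pair of vectors $(W^-,W^+)$, such that*

1. *$h_{W^-}$ and $h_{W^+}$ always agree on $P$;*
2. *they disagree at each $x\in\mathrm{DIS}(K)$ with probability at least $1/2-\eta$.*

**Theorem 3.** *Let $\mathcal H$ be the linear class above, and let the sources be sequential, with arbitrary labeling functions and sample sizes. With probability at least $1-\delta$, every minimizer $\hat h$ of $\hat\epsilon_\alpha$ satisfies*
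$$\epsilon_T(\hat h)\le\epsilon_T(h_T^*)+2\gamma_\alpha+2d_{\mathcal H\Delta\mathcal H}(\mathcal D_\alpha,\mathcal D_T)+C\sigma\sqrt{d\ln(2m)+\ln(1/\delta)}.$$
*If the sources are $\rho$-close, then with probability at least $1-\delta$ every consistent $h$ has $\epsilon_T(h)\le\frac32\rho+C(d\ln(2m)+\ln(1/\delta))/m$.*

The proofs are in Appendix D. There is no margin or density assumption. As in (2), the first bound involves only the mixture, so individual sources may be far from the target.

The pair in Lemma 2 is built by flipping signs, and generally lies far outside its cell. When such vectors are removed from the class, the coefficient of the distance must grow with the dimension.

**Proposition 2.** *Consider the class $\{h_w:w\in(0,\infty)^{n+1}\}$ on $\mathbb R^{n+1}$, with its own $\mathcal H\Delta\mathcal H$-distance. For every $N$ there are a target and $N$ sequential $(16/n)$-close sources, with one instance each, such that some consistent hypothesis always has target risk at least $1-1/n$.*

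## 6 Related Work

The multiple-source bounds of Crammer et al. [2] and Blitzer et al. [1] assume fixed sources. So do the impossibility results of Hanneke and Kpotufe [5], where the learner does not know which sources are useful. In Theorem 2 every source is noise-free and arbitrarily close to the target.

For unrestricted sequential data, uniform convergence is governed by sequential complexities [6], which do not vanish even for thresholds. Haghtalab et al. [7] and Block et al. [8] obtain guarantees for smooth data, where each conditional distribution has bounded density with respect to a base measure. Closeness in $\mathcal H\Delta\mathcal H$-distance permits mutually singular distributions.

The closest work is that of Blanchard and Kpotufe [9], continued in [10]. They characterize the families of distributions that permit sublinear online regret. They show that a constraint on disagreement regions suffices against oblivious adversaries, that adaptive adversaries can be harder, and that for linear classifiers the same families are learnable in both cases. Their protocol draws one instance per round, so the threshold and rate of Corollary 1 do not arise. Also, a distance ball of positive radius lets an adversary place constant mass anywhere, which rules out sublinear regret for linear classifiers. Theorem 3 gives the dependence on that radius.

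Combining brackets with martingale bounds follows [7]. Braverman et al. [11] construct small families of containers for halfspaces, and show that some classes of VC dimension two have none. Approaches that triangulate a hyperplane arrangement cover $\mathrm{DIS}(K)$ by about $d$ pairwise disagreement regions. Lemma 2 removes the resulting factor of $d$. Its first step is the maximum-volume basis familiar from barycentric spanners [12].

## 7 Conclusion

For noise-free sequential sources that are sufficiently close to the target, the VC dimension is the exact source size at which learning becomes possible in the worst case. It also determines the exponent of the rate. Linear classifiers retain the bound for fixed sources up to absolute constants.

We have not determined whether the optimal exponent in Theorem 1 is compatible with a coefficient of $\rho$ that is polynomial in $d$, or whether the doubling in Theorem 3 is necessary. The minimax risk for general classes with noisy labels is also open.

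## A Standard Tools

**Packing [13].** In VC dimension at most $d$, a set of hypotheses with pairwise disagreement probability greater than $r\in(0,1]$ has at most $e(d+1)(2e/r)^d$ members.

**Nets [14].** For a well-behaved class of sets of VC dimension at most $d$, with probability at least $1-\delta$, a sample of $n$ independent points meets every set of mass at least $C(d\ln(2+n/d)+\ln(2/\delta))/n$. This covers countable classes and the disagreement regions of halfspaces. By Sauer's lemma, $\mathcal H\Delta\mathcal H$ has VC dimension $O(d)$.

**Martingale bounds.** Fix a function $\ell(x,y)\in[0,1]$. Let $\hat\ell$ be its $\alpha$-weighted sample average, and let $\bar\ell=\sum_j\alpha_j\mathrm E_{\mathcal D_j}\ell(x,f_j(x))$. By the Azuma–Hoeffding inequality, with probability at least $1-2e^{-u}$,
$$|\hat\ell-\bar\ell|\le\sigma\sqrt{u/2}.\tag{3}$$
If $\alpha_j=m_j/m$, then with probability at least $1-2e^{-u}$,
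$$\hat\ell\le2\bar\ell+u/m\qquad\text{and}\qquad\bar\ell\le2\hat\ell+2u/m.\tag{4}$$
To get (4), apply $\mathrm Ee^Z\le e^{2\mathrm EZ}$ and $\mathrm Ee^{-Z}\le e^{-\mathrm EZ/2}$, valid for $Z\in[0,1]$, conditionally at each draw. Then use Markov's inequality.

## B Proofs of the General Upper Bounds

### B.1 Proof of Lemma 1

Let $\pi$ be the probability in question, and draw $d+1$ independent points. With probability at least $1-(d+1)\pi$, every $d$ of them admit a member of $\mathcal G$ that agrees with $h^*$ on them. The same then holds for every proper subset $I$ of the indices.

Whenever such a member exists, let $h_I$ be the first one in a fixed enumeration. It depends only on the points indexed by $I$, so it agrees with $h^*$ at any given other point with probability at most $\kappa$. There are $(d+1)2^d$ pairs $(I,i)$ with $i\notin I$. Hence the probability of any such extra agreement is at most $1/2$.

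If $(d+1)\pi<1/2$, then with positive probability every $h_I$ exists and agrees with $h^*$ exactly on $I$. Together with $h^*$, these hypotheses shatter $d+1$ points, a contradiction. ∎

### B.2 Proof of Theorem 1

Put $\tau=(L/N)^{1/d}\le1$ and $\varepsilon=2\rho/\kappa+2\tau d/k$, which is the first bound. We may assume $\varepsilon<1$. Note that $\varepsilon\ge1/m$.

Among hypotheses of target risk greater than $\varepsilon$, take a maximal set of *centers* with pairwise $\mathcal D_T$-disagreement greater than $\kappa\varepsilon/4$. By the packing bound, the logarithm of their number is $O(d^2\ln(2m))$. For a center $h_0$, let
$$\mathcal G=\{h\in\mathcal H:\mathcal D_T(h\ne h_0)\le\kappa\varepsilon/4\},\qquad E=\{x:h_0(x)\ne h^*(x)\}.$$
These clusters $\mathcal G$ cover all hypotheses of risk greater than $\varepsilon$.

Condition on the history before source $j$. Since $\rho/2\le\kappa\varepsilon/4$,
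$$\mathcal D_j(E)\ge\varepsilon/2\ge\tau d/k,\qquad \mathcal D_j(h\ne h_0)\le\kappa\varepsilon/2\quad(h\in\mathcal G).$$
On $E$, agreeing with $h^*$ means disagreeing with $h_0$. Therefore $\mathcal D_j(h=h^*\mid E)\le\kappa$ for all $h\in\mathcal G$.

A binomial variable with integer mean has that mean as its median [15], so $\Pr[\mathrm{Bin}(k,d/k)\ge d]\ge1/2$. Retaining each success independently with probability $\tau$ shows that $\Pr[\mathrm{Bin}(k,\tau d/k)\ge d]\ge\tau^d/2$. Thus $S_j$ has at least $d$ points in $E$ with probability at least $\tau^d/2$.

Given which draws fall in $E$, the first $d$ of them are independent with law $\mathcal D_j(\cdot\mid E)$. By Lemma 1, source $j$ therefore refutes all of $\mathcal G$ with probability at least $\tau^d/(4d+4)$, whatever the history. Some member of $\mathcal G$ survives all $N$ sources with probability at most $e^{-L/(4d+4)}$. A union bound over the centers proves the first claim.

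For the second, the net theorem shows that the conclusion of Lemma 1 holds with $s=C_0d$ draws, $\kappa=1/2$, and probability at least $1/2$. Repeat the argument with $\tau=(L/N)^{1/s}$ and $\varepsilon=4\rho+2\tau s/k$. ∎

### B.3 Proof of Proposition 1

By Sauer's lemma, $|\mathcal H'|\le(2m')^d$. Put $u=d\ln(2m')+\ln(4/\delta)$ and $\alpha_j=m_j/m$. Let $h'\in\mathcal H'$ agree with $h^*$ on the unlabeled sample.

With probability at least $1-\delta$, the net theorem gives $\epsilon_T(h')\le Cu/m'$, and (4) holds for the loss of every member of $\mathcal H'$. Then
$$\epsilon_\alpha(\hat h)\le2\hat\epsilon_\alpha(h')+2u/m\le4\epsilon_\alpha(h')+4u/m.$$
Finish by applying $|\epsilon_\alpha-\epsilon_T|\le\rho/2$ to $\hat h$ and $h'$. ∎

## C Proof of Theorem 2

### C.1 The class

Fix $N$ and a power of two $q$. Let $V$ be the space of polynomials over $\mathbb F_q$ in $X_0,\dots,X_N$ with degree at most $1$ in $X_0$ and at most $d-1$ in each other variable. Color half of $\mathbb F_q$ with $0$ and half with $1$. Let $\chi(v)$ be the color of the coefficient of $X_0X_1^{d-1}\cdots X_N^{d-1}$ in $v$.

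Instances are subsets of $V$. Each $v\in V$ defines the hypothesis $h_v(x)=\mathbf 1[v\in x]$. Besides the empty set, there are two kinds of instances.

- A *source instance of level $j$* is a set $\{v:Q\text{ divides }v-v_0\}$. Here $v_0\in V$ and
$$Q=e_1(X_1)\cdots e_{j-1}(X_{j-1})\,(X_j-s),$$
where each $e_i$ is monic of degree $d-1$ and $s\in\mathbb F_q$.
- A *target instance* is a set $\{v:X_0-s\text{ divides }v-v_0,\ \chi(v)=c\}$, with $v_0\in V$, $s\in\mathbb F_q$ and $c\in\{0,1\}$.

Suppose that $d+1\ge3$ instances are shattered. Then none contains another, and any $d$ of them have two common elements.

Consider two of these that are source instances, of levels $j\le j'$, with polynomials $Q$ and $Q'$. The difference of two common elements is a nonzero member of $V$ divisible by both $Q$ and $Q'$. The degree bounds force $e_i=e_i'$ for $i<j$. If $j<j'$, they also force $X_j-s$ to divide $e_j'$. Then $Q$ divides $Q'$ and the instances are nested, which is excluded.

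So all source instances in the shattered set have the same level $j$, and their values of $s$ are distinct. There are at most $d-1$ of them, since no nonzero member of $V$ has $d$ distinct factors $X_j-s$. In the same way, two target instances with two common elements have the same $s$ and $c$, and are equal. The shattered set therefore has at most $d$ members, a contradiction.

Take the disjoint union of these classes over all $N$ and $q$, extending each hypothesis by zero. A shattered set must lie in one part, so this countable class has VC dimension at most $d$.

### C.2 The domains

Use the part with the given $N$ and with $q\ge4d/\rho$. Fix $0<p\le1/2$ and $v^*\in V$. All labels are given by $h_{v^*}$.

With probability $2p$, the target produces the target instance with $v_0=v^*$ and independent uniform $s$ and $c$. Otherwise it produces the empty set.

With probability $p$, source $j$ produces the level-$j$ instance with $v_0=v^*$, uniform $s$, and the previously defined $e_1,\dots,e_{j-1}$. Otherwise it produces the empty set. Once $S_j$ has been drawn, take its nonempty instances, keeping only the first $d-1$ if there are more. Define $e_j$ as the product of their factors $X_j-s$, padded to degree $d-1$ with a power of $X_j$.

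In each of these domains, $h_{v^*}$ equals $1$ with probability $p$. Every other hypothesis equals $1$ with probability at most $d/q$, because a nonzero $v-v^*$ has fewer than $d$ factors $X_j-s$ for each $j$. So each disagreement probability varies by at most $2d/q$ between domains, and the sources are $\rho$-close.

### C.3 The error of any learner

Choose $v^*$ uniformly, and draw an independent test instance from the target. Condition on the learner's randomness, on which draws produce the empty set, and on all values of $s$ and $c$. These are independent of $v^*$ and determine $e_1,\dots,e_N$.

Consider the event that every source has at most $d-1$ nonempty instances, all $m'$ target training instances are empty, and the test instance is not. Its probability is at least
$$2p\Bigl(1-N\tbinom kdp^d-2pm'\Bigr).$$

On this event, let $s_0$ be the parameter of the test instance, and put
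$$\Pi=(X_0-s_0)\,e_1(X_1)\cdots e_N(X_N)\in V.$$
The polynomial $Q$ of every observed source instance divides $\Pi$. Replacing $v^*$ by $v^*+a\Pi$, for any $a\in\mathbb F_q$, therefore leaves the labeled training data and the test instance unchanged. It adds $a$ to the coefficient that defines $\chi$.

Given the coset $v^*+\mathbb F_q\Pi$, the learner's prediction is thus fixed while the test label is a fair coin. Hence some $v^*$ gives
$$\mathrm E\,\epsilon_T(\hat h)\ge p\Bigl(1-N\tbinom kdp^d-2pm'\Bigr).$$

If $k<d$ and $m'=0$, take $p=1/2$. In general, take $p=\min\{\frac d{2ek}N^{-1/d},\frac1{8(m'+1)}\}$. Since $\binom kd\le(ek/d)^d$, each subtracted term is at most $1/4$, and the risk is at least $p/2$. ∎

## D Proofs for Linear Classifiers

### D.1 A covering lemma

In this lemma, vectors in $\mathbb R^d$ are taken modulo the addition of a constant to all coordinates.

**Lemma 3.** *Consider $M$ hyperplanes of the form $u_j-u_i=c$, including $u_j-u_i=\pm R$ for all $i\ne j$. There is a list of at most $(Md)^{4d}$ triples, each an ordering of the coordinates and two vectors $u^-,u^+$, with the following property. For every $u$ with all $|u_j-u_i|<R$, some triple satisfies, in its ordering,*
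$$u_j^--u_i^-\le u_j-u_i\le u_j^+-u_i^+\qquad(i<j),\tag{5}$$
*and none of the hyperplanes strictly separates its $u^-$ from its $u^+$.*

**Proof.** The point $u$ lies in a closed bounded cell $F$ of the arrangement, of dimension $d-1$. This cell is defined by conditions $v_j-v_i\in I_{ij}$, where $I_{ij}$ is an interval between consecutive thresholds.

By Carathéodory's theorem, $u$ is a convex combination of at most $d$ vertices of $F$. Let $u^-$ be one with weight at least $1/d$. Then $z=u-u^-$ equals $(1-1/d)(u'-u^-)$ for some $u'\in F$.

Order the coordinates so that $z$ is nondecreasing. For $i<j$, let $s_{ij}$ be the distance from $u_j^--u_i^-$ to the upper end of $I_{ij}$. Then
$$0\le z_j-z_i\le(1-1/d)s_{ij}.$$

Let $\Gamma$ consist of the numbers $ls/d^2$, where $l\in\{0,\dots,d^2\}$ and $s=|c-(u_j^--u_i^-)|$ for one of the hyperplanes. This set depends only on $u^-$. Round each gap $z_{i+1}-z_i$ up to the nearest element of $\Gamma$. Let $z^+$ have the rounded gaps, and put $u^+=u^-+z^+$. Then (5) holds.

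Each gap between $i$ and $j$ is at most $s_{ij}$, so it grows by at most $s_{ij}/d^2$. Hence $z_j^+-z_i^+\le s_{ij}$, and $u^+\in F$.

There are at most $M^d$ vertices, $d!$ orderings and $(M(d^2+1))^d$ choices of rounded gaps. The product is at most $(Md)^{4d}$. ∎

### D.2 Proof of Lemma 2

Set
$$\theta=\frac{\eta}{48d^3},\qquad\Lambda=\ln\frac1\theta,\qquad t_0=\frac{4d^2\Lambda}{\eta}.$$
Let $B$ be the least multiple of $\theta$ that is at least $dt_0+\Lambda+1$.

**The cells.** Given $w\in\mathcal W$, choose $x_1,\dots,x_d\in P$ so that the vectors $x_i/|w\cdot x_i|$ have the largest absolute determinant. Change signs so that $w\cdot x_i>0$, and put $u_i(w)=\ln(w\cdot x_i)$. Writing $x=\sum_ia_i(x)x_i$, we have $w\cdot x=\sum_ia_i(x)e^{u_i(w)}$. Cramer's rule and maximality give
$$|a_i(x)|e^{u_i(w)}\le|w\cdot x|\qquad(x\in P).\tag{6}$$

For each signed basis, apply Lemma 3 to the hyperplanes
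$$u_j-u_i+\ln|a_j(x)/a_i(x)|=g,$$
where $x\in P$, $i\ne j$, $a_i(x)a_j(x)\ne0$ and $g\in\theta\mathbb Z\cap[-B,B]$. Add the bounding hyperplanes, with $R$ large enough for the finite set $\mathcal W$. Assign to each $w$ a triple that is valid for $u(w)$.

A cell consists of the vectors with the same signed basis and triple. There are at most $(2|P|)^d$ bases, and the number of hyperplanes is polynomial in $|P|d/\eta$. This gives the required count.

**Blocks.** Fix a cell $K$, use its ordering, and put $u^0=u(w^0)$ for some $w^0\in K$. By (5), the sequence $u_i^+-u_i^-$ is nondecreasing. Divide the indices into consecutive blocks $b=1,2,\dots$, starting a new block wherever this sequence jumps by more than $\theta$.

Let $v$ be $u^-$, $u^+$, or $u(w)$ for some $w\in K$. Define $c_b(v)$ as $v_i-u_i^0$ at the first index $i$ of block $b$, and write $c^\pm=c(u^\pm)$. By (5),
$$|v_i-u_i^0-c_b(v)|\le d\theta\qquad(i\in b),\tag{7}$$
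$$c_{b'}^--c_b^-\le c_{b'}(v)-c_b(v)\le c_{b'}^+-c_b^+\qquad(b<b').\tag{8}$$

**The random pair.** Independently draw uniform signs $\xi_b$, uniform $G_i\in[-1,1]$, and a uniform $t\in[0,t_0]$. For $x\in\mathbb R^d$, put
$$z_i=a_i(x)e^{u_i^0},\qquad Z_b=\sum_{i\in b}z_i,\qquad Y_b=\frac1{4d}\sum_{i\in b}z_iG_i,\qquad n_b=\max_{i\in b}|z_i|.$$
Let $\tilde c_b^\pm=c_b^\pm\pm tb$. Define $W^\pm$ by the linear forms
$$W^\pm\cdot x=\sum_b\xi_b\,e^{\tilde c_b^\pm}(Z_b\pm Y_b).$$

For fixed $x$, say that block $b$ *dominates* a vector $c$ if $n_b>0$ and $n_{b'}e^{c_{b'}}\le\theta n_be^{c_b}$ for all $b'\ne b$. If $b$ dominates $\tilde c^\pm$, then
$$W^\pm\cdot x=\xi_b\,e^{\tilde c_b^\pm}(Z_b\pm Y_b+r^\pm),\qquad|r^\pm|\le2d\theta n_b.\tag{9}$$

**Agreement on $P$.** Let $x\in P$. Choose $i$ with $|z_i|$ largest, and let $b$ be its block. For $j$ in another block with $z_j\ne0$, consider the function
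$$v\mapsto v_j-v_i+\ln|a_j(x)/a_i(x)|.$$
Its values at $u^-$ and $u^+$ differ by more than $\theta$, and no point of $\theta\mathbb Z\cap[-B,B]$ lies strictly between them. Its value at $u^0$ lies between them and is at most $0$. So all three values are at most $-B$.

By (7), and since $-B+2d\theta+dt_0\le-\Lambda$, block $b$ dominates both $\tilde c^-$ and $\tilde c^+$. Also $|z_j|\le\theta n_b$ outside $b$, so (6) gives $|Z_b|\ge(1-d\theta)n_b$. Since $|Y_b|\le n_b/4$, equation (9) shows that both $W^\pm\cdot x$ have the sign of $\xi_bZ_b$.

**Disagreement on $\mathrm{DIS}(K)$.** Let $x\in\mathrm{DIS}(K)$. For two blocks with $n_b,n_{b'}>0$, the logarithm of the ratio of $n_be^{\tilde c_b^\pm}$ to $n_{b'}e^{\tilde c_{b'}^\pm}$ is affine in $t$, with nonzero integer slope. It lies in $(-\Lambda,\Lambda)$ with probability at most $2\Lambda/t_0$. There are at most $d^2$ choices of pair and sign. So with probability at least $1-\eta/2$, the vectors $\tilde c^-$ and $\tilde c^+$ have dominating blocks $b^-$ and $b^+$. Fix such a $t$.

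When $n_b>0$, the variable $Y_b$ has density at most $2d/n_b$. We use this in both of the following cases.

*Case 1: $b^-\ne b^+$.* Except with probability $16d^2\theta\le\eta/2$ over $G$, we have $|Z_{b^\pm}\pm Y_{b^\pm}|>2d\theta n_{b^\pm}$ for both signs. By (9), the two predictions are then determined by the independent signs $\xi_{b^-}$ and $\xi_{b^+}$. They differ with probability $1/2$.

*Case 2: $b^-=b^+=b$.* By (8), block $b$ dominates $c(u(w))$ for every $w\in K$: use $\tilde c^-$ for earlier blocks and $\tilde c^+$ for later ones. With (7), this gives
$$\bigl|e^{-c_b(u(w))}\,w\cdot x-Z_b\bigr|\le(2d^2+2d)\theta n_b\le4d^2\theta n_b.$$
Now $w\cdot x$ is positive for one member of $K$ and nonpositive for another. Hence $|Z_b|\le4d^2\theta n_b$. By (9), the two predictions differ whenever $|Y_b|>6d^2\theta n_b$. This fails with probability at most $24d^3\theta=\eta/2$.

Overall, the predictions differ with probability at least $(1-\eta/2)^2/2\ge1/2-\eta$. ∎

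### D.3 Proof of Theorem 3

We may assume $d\le m$, since otherwise both bounds are trivial. Put $\eta=1/(4m)$ and $D=d_{\mathcal H\Delta\mathcal H}(\mathcal D_\alpha,\mathcal D_T)$.

By the net theorem, there is a set $P$ of size $O(dm\ln(2m))$ that meets every pairwise disagreement region of target mass greater than $\eta$. Add $d$ points so that it spans $\mathbb R^d$. Apply Lemma 2 to a finite set $\mathcal W$. The cells do not depend on the samples, and the logarithm of their number is $O(d\ln(2m))$.

For each cell $K$, the random pair agrees on $P$, so its target disagreement is at most $\eta$. Averaging over the pair gives, on every outcome of the sampling,
$$(\tfrac12-\eta)\,\mathcal D_\alpha(\mathrm{DIS}(K))\le\mathrm E\,\mathcal D_\alpha(h_{W^-}\ne h_{W^+})\le\eta+D/2.$$
Consequently $\mathcal D_\alpha(\mathrm{DIS}(K))\le D+4\eta=D+1/m$.

Let $\ell_K(x,y)=\min_{w\in K}|h_w(x)-y|$. For every $w\in K$,
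$$\hat\ell_K\le\hat\epsilon_\alpha(h_w),\qquad\epsilon_\alpha(h_w)\le\bar\ell_K+D+1/m.$$
Apply (3) to all the functions $\ell_K$, with $u=Cd\ln(2m)+\ln(4/\delta)$. With probability at least $1-\delta/2$, for all $w\in\mathcal W$,
$$\epsilon_\alpha(h_w)\le\hat\epsilon_\alpha(h_w)+D+1/m+\sigma\sqrt{u/2}.\tag{10}$$
For $\alpha_j=m_j/m$, using (4) instead gives, with the same probability,
$$\epsilon_\alpha(h_w)\le2\hat\epsilon_\alpha(h_w)+D+(2u+1)/m.\tag{11}$$

These inequalities do not involve $\mathcal W$. Taking an increasing union of finite sets, each holds with the same probability on a countable dense set of vectors that are orthogonal to no point of $P$. For arbitrary $w$, choose $w_n$ in this set within distance $n^{-2}$ of $w-(0,\dots,0,1/n)$. Then $h_{w_n}\to h_w$ pointwise on $\mathcal X$. By dominated convergence, (10) and (11) extend to all of $\mathcal H$.

Also apply (3) to the loss of $h_T^*$. Together with (10) and the minimality of $\hat h$, this gives, with probability at least $1-\delta$,
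$$\epsilon_\alpha(\hat h)\le\epsilon_\alpha(h_T^*)+D+1/m+2\sigma\sqrt{u/2}.$$
Two applications of (1) add $2\gamma_\alpha+D$. Since $1/m\le\sigma$, the first claim follows.

For $\rho$-close sources, $\gamma_\alpha=0$ and $D\le\rho$ by convexity. The second claim follows from (11) and (1). ∎

### D.4 Proof of Proposition 2

Index the coordinates by $0,\dots,n$. Put $\mu_j=2^{N-j}\ln(2n)$ and $R=\exp(\sum_{j=1}^N\mu_j)$. For $A\in[1/R,1]^n$, let $\mathcal D_A$ draw $l$ and $i$ independently and uniformly from $\{1,\dots,n\}$, and output the instance $x$ defined by
$$w\cdot x=(5R)^lw_0+A_iw_i-2\sum_{i'\ge1,\ i'\ne i}A_{i'}w_{i'}.$$
All labels are $1$, as given by $w=(n,1,\dots,1)$.

The target uses $A=(1,\dots,1)$. Writing $i_j$ for the index drawn from source $j$, that source uses
$$A_i=\exp\Bigl(-\sum_{j'<j:\ i_{j'}=i}\mu_{j'}\Bigr).$$

Fix a positive vector $w$ and let $s=\sum_{i\ge1}w_i$. If $(5R)^lw_0>2s$, then $h_w(x)=1$ for every $i$. If $(5R)^lw_0\le s/(2R)$, then $h_w(x)=1$ requires $A_iw_i>\frac12\sum_{i'\ge1}A_{i'}w_{i'}$, which holds for at most one $i$. At most one value of $l$ falls in neither case.

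So under every $\mathcal D_A$, the hypothesis $h_w$ differs from $\mathbf 1[(5R)^lw_0>2s]$ with probability at most $2/n$. Each pairwise disagreement probability is therefore within $4/n$ of a number that does not depend on $A$. This shows that the sources are $(16/n)$-close.

Finally, take $w_i=\exp(\sum_{j:\,i_j=i}\mu_j)$ for $i\ge1$, and take $w_0>0$ so small that $(5R)^nw_0\le s/(2R)$. Since $\sum_{j'>j}\mu_{j'}=\mu_j-\ln(2n)$, source $j$ has $A_{i_j}w_{i_j}\ge2nA_iw_i$ for all $i\ne i_j$. Hence $h_w$ is consistent. On the target, it predicts $1$ with probability at most $1/n$. ∎
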